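# Optimal approximations for partial facial reduction: which faces can small semidefinite blocks find?

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial facial reduction simplifies a semidefinite program by searching for reducing certificates in a tractable subcone of the positive semidefinite cone. We ask how many faces such a search can find, and whether any subcone does better than the standard ones. We show that a subcone of $\mathbb S^n_+$ described by $k\times k$ semidefinite constraints, with any number of constraints and auxiliary variables, finds a family of faces of order $d$ of dimension at most $(k-1)(n-d)$. Iterating does not raise this bound, and the factor-width-$k$ cone has the largest possible dimension for all $n$ and $d$. For $k\ge3$ we also prove rigidity: up to a set of smaller dimension, a family attaining the bound is found by a finite sum of faces of order at most $k$. Rigidity fails for second-order cone programming. Finally, we determine the exact block size needed along any semialgebraic curve of faces, away from finitely many points.

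## 1 Introduction

A feasible semidefinite program (SDP) with no strictly feasible point can be restated over a proper face of the positive semidefinite (PSD) cone. Such a face is identified by a *reducing certificate*: a non-zero PSD matrix orthogonal to the affine subspace of the SDP. Since finding a certificate is itself an SDP, Permenter and Parrilo [10] restrict the search to an inner approximation of the PSD cone. Their method, *partial facial reduction*, accepts any approximation that is cheap to search. The approximations they propose are finite sums of small faces, such as the scaled diagonally-dominant (SDD) matrices. Other choices can find different faces, as the next example shows.

**Motivating example.** Given real numbers $\alpha,\beta,\gamma,\delta$, define $S\in\mathbb S^4_+$ by
$$x^TSx=(x_3-\alpha x_1-\beta x_2)^2+(x_4-\gamma x_1-\delta x_2)^2,$$
and consider the SDP
$$\text{Find } X\in\mathbb S^4_+\quad\text{subject to}\quad S\cdot X=0.$$
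Up to scaling, $S$ is the only certificate, and different parameters give different faces. The SDD cone, which is searched by second-order cone programming (SOCP), contains $S$ when $\beta=\gamma=0$. It misses $S$ when $\delta=\alpha\ne0$ and $\gamma=-\beta\neq0$. These matrices are nevertheless contained in another approximation, a linear image of one second-order cone (Section 6.2). Each approximation thus handles a two-parameter family. Can some SOCP handle a three-parameter family, say $\beta=\gamma$?

The answer is no, however large the SOCP. In general, blocks of order $k$ can resolve $k-1$ parameters for each row that the reduction removes, and no more. Moreover, the second approximation in the example reflects something special to SOCP. When $k\ge 3$, the families that attain the bound come from sums of faces.

The paper is arranged as follows. Section 2 fixes notation and recalls facts about generic points. Section 3 proves the dimension bound, and Section 4 proves rigidity. Section 5 treats curves of faces. Section 6 gives examples that mark the limits of these results.

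### 1.1 Prior work

Facial reduction is due to Borwein and Wolkowicz [4], and factor width to Boman et al. [3]. Permenter and Parrilo show that the kernel of an SDD matrix has a basis with disjoint supports [10, Proposition 1], a fact they attribute to Chen and Toledo. This gives our dimension bound for that particular cone. Hu and Xu [7] and Hu, Smith and Xu [8] study the faces that the standard approximations find for relaxations of binary programs.

Arbitrary cones described by small blocks have been studied through the factorization theorem of Gouveia, Parrilo and Thomas [6]. Fawzi [5] proved that $\mathbb S^3_+$ has no SOCP representation. Averkov [1] proved that $\mathbb S^n_+$ needs blocks of order $n$, and Saunderson [14] extended the method to cones with short chains of faces. These arguments combine neighborliness with combinatorics of Ramsey type. Averkov's criterion implies, for instance, that finding *every* face of order $d$ requires $k>d$. It does not apply to the three-parameter family above (Section 6.1). From these papers we take the factorization and the use of chains of subspaces of $\mathbb R^k$. We replace the combinatorial step with a dimension count. Song and Parrilo [17] treat the different question of metric approximation with few blocks.

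Scheiderer [15, 16] showed that the closed convex hull of a semialgebraic curve in $\mathbb R^m$ can be represented with blocks of order $1+\lfloor m/2\rfloor$. Our upper bound for curves follows his local strategy of writing non-negative functions as weighted sums of squares from small function spaces. We need only some cone lying between the curve and $\mathbb S^n_+$, and this allows much smaller blocks.

### 1.2 Contributions

**Optimality of factor width.** For all $n$, $d$ and $k$, we determine the largest dimension of a family of faces of order $d$ found with blocks of order $k$ (Theorem 1). The factor-width cone attains it. The case $d=n-1$ recovers the theorems of Fawzi and Averkov on $\mathbb S^n_+$. The bound persists over any number of iterations (Corollary 1).

**Rigidity.** For $k\ge3$, the families of dimension $(k-1)(n-d)$ are accounted for by the sums of faces introduced in [10] (Theorem 2). For $k=2$ this is false (Proposition 1).

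**Exact block size for curves.** Away from finitely many points, the block size needed along a curve of faces equals the length of an osculating flag (Theorem 3). For each $d\le n/2$, there is an arc of faces that SOCP finds, but for which sums of faces need blocks of order $d+1$ (Proposition 2).

## 2 Background

### 2.1 Notation and preliminaries

We write $\mathbb S^n$ for the real symmetric matrices, $\mathbb S^n_+$ for the PSD cone, and $A\cdot B$ for $\operatorname{Tr}AB$. Throughout,
$$1\le k\le n,\qquad 1\le d\le n-1,\qquad r:=n-d.$$
We identify a subspace with its orthogonal projector. The Grassmannian $\mathrm{Gr}(d,n)$ of $d$-dimensional subspaces of $\mathbb R^n$ is then an algebraic set of dimension $dr$.

A *Nash* function is one that is analytic and semialgebraic. We use the following standard facts [2]:

- Sets defined by first-order formulas over $\mathbb R$ are semialgebraic.
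- A semialgebraic family of non-empty sets has a semialgebraic selection.
- A semialgebraic function on an open set is Nash on a dense, open, semialgebraic subset.
- A semialgebraic map whose fibers have dimension at most $m$ lowers dimension by at most $m$.

### 2.2 Faces and approximations

Each $U\in\mathrm{Gr}(d,n)$ defines a face $\{X\succeq0:\operatorname{range}X\subseteq U\}$, which we say has *order* $d$. A certificate $S$ reduces an SDP to the face defined by $\ker S$.

**Definition 1.** A *$k$-approximation* is a cone $\mathcal K\subseteq\mathbb S^n_+$ of the form
$$\mathcal K=\pi\big(\mathcal L\cap(\mathbb S^k_+)^N\big),\tag{1}$$
where $N$ is finite, $\mathcal L$ is a linear subspace and $\pi$ is a linear map. The faces of order $d$ *found by* $\mathcal K$ are those defined by the subspaces in
$$\mathcal E_d(\mathcal K):=\{\ker S:\ S\in\mathcal K,\ \operatorname{rank}S=r\}\subseteq\mathrm{Gr}(d,n).$$

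The set $\mathcal E_d(\mathcal K)$ is semialgebraic. It describes exactly the faces of order $d$ that one search over $\mathcal K$ can return as the SDP varies. Indeed, if the affine subspace of the SDP is the span of the face defined by $U$, then every non-zero PSD matrix vanishing on $U$ is a certificate. The search is a linear program when $k=1$ and an SOCP when $k=2$. Finite Minkowski sums of $k$-approximations are again $k$-approximations.

The inner approximations of [10] are the sums of faces
$$\mathcal C(\mathbb W)^*=\Big\{\sum_{W\in\mathbb W}WX_WW^T:\ X_W\in\mathbb S^k_+\Big\},$$
where $\mathbb W$ is a finite set of $n\times k$ matrices. One of them is the factor-width cone $\mathcal{FW}^n_k$, generated by the matrices $hh^T$ for which $h$ has at most $k$ non-zero entries. The SDD cone is $\mathcal{FW}^n_2$.

Every element of $\mathcal C(\mathbb W)^*$ is a sum of matrices $hh^T$ with $h$ in the range of some $W\in\mathbb W$. Hence
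$$\text{some non-zero }S\in\mathcal C(\mathbb W)^*\text{ vanishes on }U\iff \operatorname{range}W\cap U^\perp\neq\{0\}\text{ for some }W\in\mathbb W.\tag{2}$$
Also, an echelon basis of $U^\perp$ has at most $d+1$ non-zero entries per vector. So $\mathcal{FW}^n_{d+1}$ finds every face of order $d$.

### 2.3 Generic points

We count dimensions using transcendence degree. Fix a countable field $\mathbb F\subset\mathbb R$ containing the coefficients of the finitely many sets and maps under discussion. For finite tuples $a,b$ of real numbers, let $\operatorname{td}(a/b)$ be the transcendence degree of $\mathbb F(a,b)$ over $\mathbb F(b)$. We write $\operatorname{td}(a)$ when $b$ is empty. A set is *defined over $b$* if it is described by a first-order formula with coefficients in $\mathbb F(b)$. We use two standard facts (see [2] and [11, Section 1]).

1. $\operatorname{td}(a,b/c)=\operatorname{td}(a/b,c)+\operatorname{td}(b/c)$.
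2. If a non-empty set $Z$ is defined over $b$, then $\dim Z=\max_{a\in Z}\operatorname{td}(a/b)$.

A point attaining this maximum is *generic in $Z$ over $b$*. Two consequences will be used often. First, if a formula over $b$ determines $a$ uniquely, then $\operatorname{td}(a/b)=0$. Second, suppose a Nash function, defined over $b$ on a connected open subset of a subspace, vanishes at a point generic over $b$. Then its zero set has full dimension, so the function vanishes identically.

## 3 The dimension bound

In Sections 3 and 4, we fix a $k$-approximation $\mathcal K$ with representation (1).

### 3.1 Factorizing an approximation

We begin with a version of the factorization theorem of [6].

**Lemma 1.** *There are semialgebraic maps $A_1,\dots,A_N:\mathbb R^n\to\mathbb S^k_+$, with $A_i(\lambda x)=\lambda^2A_i(x)$ for $\lambda\geq 0$, such that*
$$x^T\pi(B)x=\sum_{i=1}^NA_i(x)\cdot B_i\qquad\text{for all }x\in\mathbb R^n,\ B\in\mathcal L\cap(\mathbb S^k_+)^N.\tag{3}$$

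*Proof.* Let $\mathcal F$ be the smallest face of $(\mathbb S^k_+)^N$ containing $\mathcal L\cap(\mathbb S^k_+)^N$. Since $\mathcal L$ meets the relative interior of $\mathcal F$, we have $(\mathcal L\cap\mathcal F)^*=\mathcal L^\perp+\mathcal F^*$ [13, Corollary 16.4.2]. The functional $B\mapsto x^T\pi(B)x$ is non-negative on $\mathcal L\cap\mathcal F$, so it agrees there with some $(Y_1,\dots,Y_N)\in\mathcal F^*$.

The face $\mathcal F$ is a product of faces of $\mathbb S^k_+$. Let $P_i$ project onto the subspace defining the $i$th factor. The matrices $P_iY_iP_i$ are PSD and define the same functional on $\mathcal F$. Thus matrices satisfying (3) exist for each $x$. Select them semialgebraically on the unit sphere and extend by homogeneity. ∎

### 3.2 A face is determined by $k-1$ of its vectors

Fix $U\in\mathcal E_d(\mathcal K)$. Choose an open ball $\Delta\subset\mathbb R^n$, with rational center and radius, such that $\Omega:=U\cap\Delta$ is non-empty and each $A_i$ restricts to a Nash map on $\Omega$. Put
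$$M_i:=\sum_{x\in\Omega}\operatorname{range}A_i(x),\qquad I:=\{i:M_i\ne\mathbb R^k\}.$$
Each $M_i$ is defined over $U$. Next choose $x_1,\dots,x_{k-1}$ in turn, with $x_j$ generic in $\Omega$ over $(U,x_1,\dots,x_{j-1})$. Put $R_{i,0}:=\{0\}$ and
$$R_{i,j}:=\operatorname{range}A_i(x_1)+\dots+\operatorname{range}A_i(x_j)\subseteq M_i .$$

**Lemma 2.** *The following statements hold.*

1. *$\operatorname{td}\big(U/(M_i)_{i\in I}\big)=0$.*
2. *If $1\le j\le k-1$ and $R_{i,j-1}\ne M_i$, then $R_{i,j}\ne R_{i,j-1}$. Hence $R_{i,k-1}=M_i$ for all $i\in I$.*
3. *$\operatorname{td}(x_1,\dots,x_{k-1})=\operatorname{td}(U)+(k-1)d$.*

*Proof.* Choose $B\in\mathcal L\cap(\mathbb S^k_+)^N$ with $\ker\pi(B)=U$. For $x\in\Omega$, the non-negative terms on the right of (3) sum to zero, so $B_iA_i(x)=0$ for each $i$. Thus $B_i$ vanishes on $M_i$. In particular, $B_i=0$ for $i\notin I$. Now consider
$$Z:=\{x\in\mathbb R^n:\operatorname{range}A_i(x)\subseteq M_i\text{ for all }i\in I\}.$$
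This set contains $\Omega$. By (3), each $x\in Z$ satisfies $x^T\pi(B)x=0$, so $Z\subseteq U$. Hence $U$ is the span of $Z$, which proves the first statement.

For the second, let $P$ project onto $R_{i,j-1}^\perp$. If $R_{i,j-1}\neq M_i$, the Nash map $x\mapsto PA_i(x)$ is not identically zero on $\Omega$. It is defined over $(U,x_1,\dots,x_{j-1})$, so it is non-zero at $x_j$. The subspaces $R_{i,j}$ therefore grow strictly until they reach $M_i$. For $i\in I$ this takes at most $k-1$ steps.

The first two statements give $\operatorname{td}(U/x_1,\dots,x_{k-1})=0$. Therefore
$$\operatorname{td}(x_1,\dots,x_{k-1})=\operatorname{td}(U,x_1,\dots,x_{k-1})=\operatorname{td}(U)+(k-1)d.\qquad∎$$

### 3.3 Optimality of factor width

We can now bound both the family of faces and the family of certificates.

**Theorem 1.** *Let $e:=\min\{k-1,d\}$. Every $k$-approximation $\mathcal K\subseteq\mathbb S^n_+$ satisfies*
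$$\dim\mathcal E_d(\mathcal K)\le er,\qquad\dim\{S\in\mathcal K:\operatorname{rank}S=r\}\le er+\binom{r+1}2.$$
*The cone $\mathcal{FW}^n_k$ attains the first bound. When $k\ge2$, it also attains the second.*

*Proof.* The tuple $(x_1,\dots,x_{k-1})$ has $(k-1)n$ entries. Lemma 2 thus gives $\operatorname{td}(U)\le(k-1)r$ for every $U\in\mathcal E_d(\mathcal K)$. Together with $\dim\mathrm{Gr}(d,n)=dr$, this proves the first bound. The second follows because the symmetric matrices vanishing on $U$ form a space of dimension $\binom{r+1}{2}$.

For $k=1$ the first bound is zero and is clearly attained. Suppose $k\ge2$, so that $e\geq1$. Consider the $r$-dimensional subspaces $R\subseteq\mathbb R^{r+e}\times\{0\}$ on which any $r$ of the first $r+e$ coordinates are linearly independent. These subspaces form a set of dimension $er$.

Each such $R$ has a basis $b_1,\dots,b_r$ for which the first $r+1$ coordinates of $\sum_i\xi_ib_i$ are non-zero multiples of $\xi_1,\dots,\xi_r$ and $\xi_1+\dots+\xi_r$. Each of the vectors $b_i$ and $b_i-b_j$ vanishes in $r-1$ of these coordinates. It therefore has at most $e+1\le k$ non-zero entries. The matrices $b_ib_i^T$ and $(b_i-b_j)(b_i-b_j)^T$, $i<j$, are linearly independent. Their positive combinations form a set of dimension $\binom{r+1}2$, lie in $\mathcal{FW}^n_k$, and have range $R$. Both bounds are thus attained. ∎

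Taking $\mathcal K=\mathbb S^n_+$ and $d=n-1$ gives $n-1\le k-1$. This is Averkov's theorem that $\mathbb S^n_+$ needs blocks of order $n$ [1, Corollary 6].

### 3.4 Iterations and changes of coordinates

Partial facial reduction is iterative. It produces a chain $\mathbb R^n=U_0\supsetneq U_1\supsetneq\cdots$ of subspaces, with dimensions $d_0>d_1>\cdots$. At step $j$ it picks a basis of $U_j$ and an approximation of $\mathbb S^{d_j}_+$. The next subspace is, in this basis, the kernel of a matrix in the approximation.

Call the procedure a *$k$-scheme* if every approximation uses blocks of order at most $k$, and if the basis and the approximation are determined semialgebraically by $(U_0,\dots,U_j)$. The algorithm of [10], run with factor-width cones and echelon bases, is an example.

**Corollary 1.** *The faces of order $d$ that a $k$-scheme can reach, over all SDPs and in any number of iterations, lie in a set of dimension at most $(k-1)(n-d)$. If the scheme also depends semialgebraically on $p$ real parameters, computed from the SDP in any way, the bound is $p+(k-1)(n-d)$.*

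*Proof.* Fix one of the finitely many sequences $n=d_0>\dots>d_m=d$. The chains allowed by the scheme, recorded together with the parameters, form a semialgebraic set. By Theorem 1, the map that forgets the last subspace $U_{j+1}$ of a chain has fibers of dimension at most $(k-1)(d_j-d_{j+1})$. Summing over $j$ gives the claim. ∎

The next corollary shows that every fixed approximation depends on the SDP being given in favorable coordinates.

**Corollary 2.** *Let $\mathcal K$ be a $k$-approximation. Let $\mathcal A\subseteq\mathbb S^n$ be an affine subspace containing a PSD matrix of rank at least $k$. For almost every orthogonal matrix $Q$, the cone $\mathcal K$ contains no reducing certificate for $Q\mathcal AQ^T$.*

*Proof.* Fix a $k$-dimensional subspace $G$ of the range of the given matrix. Every certificate for $Q\mathcal AQ^T$ vanishes on $QG$. For $k\le d<n$, the $k$-dimensional subspaces contained in some member of $\mathcal E_d(\mathcal K)$ form a set of dimension at most
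$$(k-1)(n-d)+k(d-k)=k(n-k)-(n-d).$$
This set has measure zero in $\mathrm{Gr}(k,n)$, on which $QG$ is uniformly distributed. ∎

## 4 Rigidity

We now examine equality in the bound $(k-1)r$. In that case the relevant maps $A_i$ turn out to have rank one and to preserve collinearity. This forces their ranges to be given by linear maps.

### 4.1 Maps that preserve collinearity

The next lemma is a local form of the fundamental theorem of projective geometry. The computation is classical in projective differential geometry. We include it because our maps need not be injective.

**Lemma 3.** *Let $k\ge3$, and let $\varphi$ be an analytic map from an open ball in $\mathbb R^n$ to $\mathbb R^k$. Suppose that*

1. *the values of $\varphi$ span $\mathbb R^k$;*
2. *its values at any three collinear points are linearly dependent;*
3. *$\varphi(\lambda x)=\lambda^2\varphi(x)$ for $\lambda>0$, whenever both sides are defined.*

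*Then there is a $k\times n$ matrix $T$ such that, for all $x$ in some non-empty open set, $Tx$ and $\varphi(x)$ are non-zero and proportional.*

*Proof.* On a smaller ball, some coordinate of $\varphi$, say the first, does not vanish. Write $\varphi/\varphi_1=(1,g)$. The map $g$ sends segments into lines of $\mathbb R^{k-1}$. By analyticity, it sends no open set into a proper affine subspace.

Pick $a$ with $Dg_a\ne0$. If $v$ is small and $Dg_a[v]\neq0$, then $g(a+v)-g(a)$ is a multiple of $Dg_a[v]$. By continuity, $g-g(a)$ takes values in the range of $Dg_a$ near $a$. Hence $Dg$ has rank $k-1\ge2$ at $a$, and so also near $a$.

At each point near $a$, the vectors $D^2g[v,v]$ and $Dg[v]$ are linearly dependent for all $v$. Their components are quadratic forms $q_j$ and linear forms $\ell_j$ in $v$, with $q_i\ell_j=q_j\ell_i$. As $\ell_1$ and $\ell_2$ are independent, $\ell_1$ divides $q_1$. Write $q_1=2\omega\ell_1$. The linear form $\omega$ depends analytically on the point, and $q_j=2\omega\ell_j$ for all $j$. Polarizing gives
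$$D^2g[v,w]=\omega(v)Dg[w]+\omega(w)Dg[v].$$

We compute $D^3g[v,v,w]$ modulo $Dg[v]$ in two ways. Differentiating $D^2g[v,v]$ along $w$ gives $2\omega(v)^2Dg[w]$. Differentiating $D^2g[v,w]$ along $v$ gives $(\partial_v\omega(v)+\omega(v)^2)Dg[w]$. We can choose $w$ with $Dg[w]$ outside the span of $Dg[v]$, so $\partial_v\omega(v)=\omega(v)^2$.

Along the line $a+tv$, the function $\theta(t)=\omega_{a+tv}(v)$ thus satisfies $\theta'=\theta^2$, and $g''=2\theta g'$. Integrating yields, for small $v$,
$$g(a+v)=g(a)+\frac{Dg_a[v]}{1-\omega_a(v)}.$$
So near $a$, the vector $\varphi(x)$ is a non-zero multiple of the value $Tx+c$ of an affine map. By homogeneity, $\lambda Tx+c$ is proportional to $Tx+c$ for $\lambda$ near $1$. Hence $Tx$ and $c$ are dependent. If $c$ were non-zero, all values of $\varphi$ near $a$ would be multiples of $c$, contrary to the first hypothesis. Therefore $c=0$. ∎

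### 4.2 Extremal families come from sums of faces

**Theorem 2.** *Let $k\ge3$, and let $\mathcal K\subseteq\mathbb S^n_+$ be a $k$-approximation. There is a finite set $\mathbb W$ of $n\times k$ matrices such that, for every $d$,*
$$\dim\Big(\mathcal E_d(\mathcal K)\setminus\mathcal E_d\big(\mathcal C(\mathbb W)^*\big)\Big)<(k-1)(n-d).$$

*Proof.* Let $\Theta\subseteq\mathbb R^n$ be a dense, open, semialgebraic set on which every $A_i$ is Nash. It has finitely many connected components. For an index $i$ and a component $C$, call a non-zero $k\times n$ matrix $T$ *adapted* to $(i,C)$ if the $k\times(k+1)$ matrix $(A_i(x),\,Tx)$ has rank at most one for all $x\in C$. For each pair that has an adapted matrix, choose one. Let $\mathbb W$ consist of the transposes of the chosen matrices. Enlarge $\mathbb F$ so that these matrices and the components are defined over it.

By Theorem 1, it suffices to show that each $U\in\mathcal E_d(\mathcal K)$ with $\operatorname{td}(U)=(k-1)r$ belongs to $\mathcal E_d(\mathcal C(\mathbb W)^*)$. Fix such a $U$ and use the notation of Section 3.2.

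*Step one: the vectors $x_j$ are generic in $\mathbb R^n$.* By Lemma 2,
$$\operatorname{td}(x_1,\dots,x_{k-1})=(k-1)n.\tag{4}$$
In particular, $x_1$ lies in a component $C$ of $\Theta$, so $U$ meets $C$. We may therefore repeat the construction of Section 3.2 with a ball $\Delta\subseteq C$, and (4) holds again.

Put $x':=(x_1,\dots,x_{k-2})$. Then
$$\operatorname{td}(U/x')=(k-1)r+(k-2)d-(k-2)n=r.\tag{5}$$
Let $J:=\{i\in I:\operatorname{td}(M_i/x')>0\}$. The first statement of Lemma 2 gives
$$\operatorname{td}\big(U/x',(M_i)_{i\in J}\big)=0.\tag{6}$$

*Step two: for $i\in J$, the pair $(i,C)$ has an adapted matrix.* The subspace $R_{i,k-2}$ is defined over $x'$, so it differs from $M_i$. Lemma 2 then shows that
$$\{0\}\subsetneq R_{i,1}\subsetneq\dots\subsetneq R_{i,k-1}=M_i\subsetneq\mathbb R^k.$$
Hence $\dim R_{i,j}=j$ for all $j$. In particular, $A_i(x_1)$ has rank one. Since $x_1$ is generic in $C$, the $2\times2$ minors of $A_i$ vanish throughout $C$.

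Let $\varphi$ be a column of $A_i$ that is non-zero at $x_1$. It is non-zero at every generic point of $C$, so $\varphi(x_1),\dots,\varphi(x_{k-1})$ is a basis of $M_i$. The span of $\varphi(\Delta)$ is defined over $\mathbb F$ and contains the hyperplane $M_i$. It cannot equal $M_i$, since $i\in J$. So it equals $\mathbb R^k$.

For rational $\lambda\in[0,1]$, consider the Nash function
$$\det\big(\varphi(y_1),\dots,\varphi(y_{k-1}),\varphi((1-\lambda)y_1+\lambda y_2)\big)$$
on $\Delta^{k-1}$. It vanishes at $(x_1,\dots,x_{k-1})$, because $\Omega$ is convex and $\varphi(\Omega)\subseteq M_i$. By (4) it vanishes identically. By continuity, the same holds for all $\lambda\in[0,1]$.

If $\varphi$ had independent values at three collinear points, we could extend these values to a basis of $\mathbb R^k$ using $k-3$ further values of $\varphi$. The determinant would then be non-zero. So Lemma 3 applies and provides a matrix $T$. The $2\times2$ minors of $(A_i(x),Tx)$ vanish on an open subset of $C$, and hence on all of $C$. Thus $T$ is adapted.

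*Step three: the adapted matrices cut out $U$.* For $i\in J$, let $T_i$ be the adapted matrix chosen for $(i,C)$. For $x\in U$ near $x_1$ we have $A_i(x)\ne0$, so $T_ix\in\operatorname{range}A_i(x)\subseteq M_i$. By linearity, $U$ is contained in the subspace
$$U':=\{y\in\mathbb R^n:T_iy\in M_i\text{ for all }i\in J\},$$
which is defined over $U$.

Since $x_{k-1}$ is generic in $\mathbb R^n$, the vector $T_ix_{k-1}$ is non-zero. It thus spans the range of $A_i(x_{k-1})$ and lies outside $R_{i,k-2}$. Hence $\{y\in U':T_iy\in R_{i,k-2}\}$ is a proper subspace of $U'$.

Choose $y$ generic in $U'$ over $(U,x')$. It avoids these proper subspaces, so
$$M_i=R_{i,k-2}+\mathbb R\,T_iy\qquad\text{for all }i\in J.$$
By (6), $\operatorname{td}(U/x',y)=0$. Using (5), we get
$$n\ge\operatorname{td}(y/x')=\operatorname{td}(U,y/x')=r+\dim U'.$$
So $\dim U'\le d$, and $U'=U$.

Finally, let $m_i$ be a non-zero normal to $M_i$. The matrix $\sum_{i\in J}T_i^Tm_im_i^TT_i$ lies in $\mathcal C(\mathbb W)^*$ and has kernel $U'=U$. ∎

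**Discussion.** For $k=1$ a stronger statement is immediate. A polyhedral subcone of $\mathbb S^n_+$ is contained in some $\mathcal C(\mathbb W)^*$, obtained by splitting its generators into rank-one terms. For $k=2$ the proof breaks down in step two, since any three vectors in $\mathbb R^2$ are dependent. Section 6.2 shows that the conclusion fails as well.

## 5 Curves of faces

We turn from the largest families to those of dimension one. Apart from finitely many points, a one-dimensional semialgebraic subset of $\mathrm{Gr}(d,n)$ is a finite union of curves
$$U(t)=\ker V(t)^T,\qquad t\in\mathcal T,$$
where $\mathcal T$ is an open interval and $V(t)$ is an $n\times r$ Nash matrix of rank $r$. Fix such a curve. Define its osculating spaces and its total span by
$$\mathcal V_j(t):=\operatorname{range}\big(V(t),V'(t),\dots,V^{(j-1)}(t)\big),\qquad\mathcal V:=\sum_{t\in\mathcal T}\operatorname{range}V(t).$$
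Let $\kappa(t)$ be the least $j$ with $\mathcal V_j(t)=\mathcal V$. It is finite by analyticity. Put $\kappa:=\min_t\kappa(t)$. A non-zero Nash function on an interval has finitely many zeros, so $\kappa(t)=\kappa$ for all but finitely many $t$. We show that $\kappa$ is the block size needed along the curve.

### 5.1 The lower bound

**Lemma 4.** *If $\mathcal K$ is a $k$-approximation with $k<\kappa$, then $U(t)\in\mathcal E_d(\mathcal K)$ for only finitely many $t$.*

*Proof.* Otherwise the semialgebraic set of such $t$ contains an interval. On it, select $B(t)\in\mathcal L\cap(\mathbb S^k_+)^N$ semialgebraically with $\ker\pi(B(t))=U(t)$. After shrinking the interval, every column $b(t)$ of every $B_i(t)^{1/2}$ is Nash.

Linearly independent analytic functions have a Wronskian that is not identically zero. So for all but finitely many $s$, the vectors $b(s),b'(s),\dots,b^{(k-1)}(s)$ span the same subspace of $\mathbb R^k$ as all the values of $b$. Fix an $s$ with this property for every column.

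Since $k<\kappa(s)$, some $x$ is orthogonal to $\mathcal V_k(s)$ but not to $\mathcal V$. Then $V(t)^Tx=O(|t-s|^k)$. We also have $\pi(B(t))=V(t)H(t)V(t)^T$ with $H$ continuous. By (3),
$$\sum_i\big\|A_i(x)^{1/2}B_i(t)^{1/2}\big\|_F^2=x^T\pi(B(t))x=O(|t-s|^{2k}).$$
Hence $A_i(x)^{1/2}$ annihilates $b(s),\dots,b^{(k-1)}(s)$ for each column $b$ of $B_i^{1/2}$. By the choice of $s$, it annihilates every value of $b$. So $x\in U(t)$ on an interval. By analyticity, $x$ is orthogonal to $\mathcal V$, a contradiction. ∎

### 5.2 The upper bound

We use the following standard description of Nash germs at $0\in\mathbb R$. Given finitely many such germs, there are a Nash germ $y$ and a real polynomial $F(t,Y)$ with
$$y(0)=0,\qquad F(t,y(t))=0,\qquad\partial_YF(0,0)\ne0,\tag{7}$$
such that each given germ is a rational function of $(t,y(t))$ whose denominator is non-zero at the origin. This holds because the ring of Nash germs is the henselization of $\mathbb R[t]_{(t)}$ [2, Section 8.7], and local étale algebras are standard étale [12, Chapter V].

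**Lemma 5.** *Suppose $0\in\mathcal T$ and $\kappa(0)=\kappa$. There are finitely many analytic germs $g_\nu$ at $0$, with $g_\nu(0)>0$, and $\mathbb R^\kappa$-valued analytic germs $h_\nu$, with the following property. For each $x\in\mathbb R^n$, there are matrices $X_\nu\in\mathbb S^\kappa_+$ such that*
$$\|V(t)^Tx\|^2=\sum_\nu g_\nu(t)\,h_\nu(t)^TX_\nu h_\nu(t).\tag{8}$$

*Proof.* Multiplying $V$ by a germ that is non-zero at $0$ affects neither the hypothesis nor the conclusion. So we may assume that the entries of $V$ are polynomials in $(t,y(t))$, with $y$ as in (7).

The left side of (8) depends only on the projection of $x$ onto $\mathcal V$. By homogeneity and compactness, it suffices to treat all $x$ near a fixed unit vector $x_0\in\mathcal V$.

Since $\mathcal V_\kappa(0)=\mathcal V$, the vector $V(t)^Tx_0$ vanishes at $0$ to some order $m<\kappa$. After an orthogonal change of basis in $\mathbb R^r$, each of its components has order exactly $m$. Let $f_x(t)=P_x(t,y(t))$ be one component of $V(t)^Tx$, where the polynomial $P_x$ depends linearly on $x$. It suffices to decompose $f_x^2$.

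Weierstrass preparation and division at $(t,x)=(0,x_0)$ give
$$f_x=qu,\qquad y=qv+\rho.$$
Here $u$ and $v$ are analytic in $(t,x)$, and $u(0,x_0)\ne0$. The terms $q$ and $\rho$ are polynomials in $t$ with coefficients analytic in $x$. The polynomial $q$ is monic of degree $m$ and equals $t^m$ at $x_0$, while $\deg\rho<m$. Note that $\rho(0,x_0)=0$.

The polynomials $P_x(t,\rho)$ and $F(t,\rho)$ are divisible by $q$ as analytic germs. By uniqueness in Weierstrass division, they are divisible by $q$ as polynomials in $t$. Dividing $P_x$ and $F$ by $Y-\rho$ therefore gives
$$\begin{pmatrix}P_x(t,Y)\\F(t,Y)\end{pmatrix}=G\begin{pmatrix}q\\Y-\rho\end{pmatrix}.$$
The entries of the $2\times2$ matrix $G$ are polynomials in $(t,Y)$ with coefficients analytic in $x$, and $G_{22}=(F(t,Y)-F(t,\rho))/(Y-\rho)$.

Substituting $Y=y(t)$ and cancelling $q$ gives $G_{11}+G_{12}v=u$ and $G_{21}+G_{22}v=0$. At the point $(t,Y,x)=(0,0,x_0)$, it follows that
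$$\det G=uG_{22}=u\,\partial_YF(0,0)\ne0.$$
So $G^TG$ is positive definite at this point. Choose $w_1,w_2,w_3\in\mathbb R^2$ such that the matrices $w_lw_l^T$ form a basis of $\mathbb S^2$ in which this positive definite matrix has positive coordinates. Write $G^TG=\sum_l\gamma_lw_lw_l^T$. Since $F(t,y(t))=0$,
$$f_x(t)^2=\sum_{l=1}^3\gamma_l(t,y(t);x)\,\big(w_{l1}q+w_{l2}(y-\rho)\big)^2.$$

The function squared in the $l$th term lies in the span of
$$1,\ t,\ \dots,\ t^{m-1},\ w_{l1}t^m+w_{l2}y(t).$$
This list does not depend on $x$ and has $m+1\le\kappa$ members. Padded with zeros, it serves as $h_\nu$.

It remains to remove the dependence of the weights on $x$. The polynomials $\gamma_l(\cdot,\cdot\,;x)$ vary continuously in a finite-dimensional space, and $\gamma_l(0,0;x_0)>0$. Choose a small simplex in this space with $\gamma_l(\cdot,\cdot\,;x_0)$ in its interior and with all vertices positive at the origin. For $x$ near $x_0$, the polynomial $\gamma_l(\cdot,\cdot\,;x)$ is a convex combination of the vertices. The vertices, evaluated at $(t,y(t))$, serve as the weights $g_\nu$. ∎

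### 5.3 The exact block size

**Theorem 3.** *If $k<\kappa$, a $k$-approximation finds the face defined by $U(t)$ for only finitely many $t$. Conversely, let $\mathcal T_0\subset\mathcal T$ be a compact set avoiding the finitely many points where $\kappa(t)>\kappa$. Then some $\kappa$-approximation contains $V(t)V(t)^T$, and hence finds this face, for all $t\in\mathcal T_0$.*

*Proof.* The first statement is Lemma 4. For the second, translate a given point of $\mathcal T_0$ to $0$ and apply Lemma 5.

Let $\mathcal H$ be the finite-dimensional space of germs spanned by the entries of the matrices $g_\nu h_\nu h_\nu^T$. By (8) and polarization, it contains the entries of $VV^T$. Applying linear functionals entrywise, define
$$\mathcal K_0:=\big\{\Lambda(VV^T):\ \Lambda\in\mathcal H^*,\ \Lambda(g_\nu h_\nu h_\nu^T)\in\mathbb S^\kappa_+\text{ for all }\nu\big\}.$$
The blocks determine $\Lambda$, so this cone has the form (1). Applying $\Lambda$ to (8) shows that $\mathcal K_0\subseteq\mathbb S^n_+$.

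For $t$ near $0$, all the weights $g_\nu(t)$ are positive, so evaluation at $t$ is an admissible $\Lambda$. Thus $V(t)V(t)^T\in\mathcal K_0$ for such $t$. Cover $\mathcal T_0$ by finitely many such neighborhoods and add the corresponding cones. ∎

## 6 Examples

### 6.1 A family that SOCP cannot find

In the motivating example, the condition $\beta=\gamma$ describes the graphs of symmetric $2\times2$ matrices. This family has dimension three, while $(k-1)r=2$ for $k=2$. By Theorem 1, any SOCP-based approximation misses almost all of its members.

The neighborliness criterion [1, Theorem 2] does not detect this. It asks for large sets of vectors such that, for each pair, some form in the cone vanishes on that pair and on no other vector of the set. But graphs of symmetric matrices are isotropic for the standard symplectic form on $\mathbb R^4$. The same is then true of the kernel of any non-zero matrix in the cone generated by these certificates. Three vectors that pairwise lie in such kernels span an isotropic subspace, which has dimension at most two. One of them thus lies in the span of the other two, and every PSD form vanishing on those two vanishes on it.

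### 6.2 Failure of rigidity for SOCP

By the Hurwitz–Radon theorem, for each $d$ there are an $r$ and a bilinear map $\circ:\mathbb R^d\times\mathbb R^r\to\mathbb R^r$ with $\|y\circ t\|=\|y\|\,\|t\|$. Put $n=d+r$ and
$$U_t:=\{(y,\,y\circ t):y\in\mathbb R^d\},\qquad t\in\mathbb R^r.$$
Such families are known from the theory of skew fibrations [9]. For $d=r=2$, complex multiplication gives the second family of the motivating example.

**Proposition 1.** *The subspaces $U_t$ form a family of dimension $n-d$, and one $2$-approximation finds all the corresponding faces. In contrast, let $\mathbb W$ be a finite set of $n\times k$ matrices with $k\le d$. For all $t$ outside a proper algebraic subset of $\mathbb R^r$, no non-zero element of $\mathcal C(\mathbb W)^*$ vanishes on $U_t$.*

*Proof.* The map $t\mapsto U_t$ is injective, which gives the dimension. Let $\mathcal K$ consist of the quadratic forms
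$$(y,z)\mapsto a\|z\|^2-2z^T(y\circ t)+c\|y\|^2,\qquad a,c\ge0,\quad ac\ge\|t\|^2.$$
These are PSD by the Cauchy–Schwarz inequality. The constraints hold exactly when $c=\sum_jc_j$ with $\left(\begin{smallmatrix}a&t_j\\t_j&c_j\end{smallmatrix}\right)\succeq0$ for all $j$. So $\mathcal K$ is a $2$-approximation. Taking $a=1$ and $c=\|t\|^2$ gives the form $\|z-y\circ t\|^2$, whose kernel is $U_t$.

For the last statement we use (2). Fix a subspace $\mathcal W\subseteq\mathbb R^n$ of dimension at most $d$. Consider the bilinear form
$$G_t(y,w):=p^Ty+q^T(y\circ t),\qquad y\in\mathbb R^d,\quad w=(p,q)\in\mathcal W.$$
It is affine in $t$, and its right kernel is $\mathcal W\cap U_t^\perp$. It suffices to show that $G_t$ has rank $\dim\mathcal W$ for some $t$.

Suppose instead that the maximum rank $m$, attained at $t_0$, is less than $\dim\mathcal W\le d$. Choose non-zero $y$ and $w=(p,q)$ in the left and right kernels of $G_{t_0}$. Choose bases containing them in which $G_{t_0}$ consists of an identity block of order $m$ and zeros. For any $\tau\in\mathbb R^r$, bordering this block with $y$ and $w$ gives a minor of $G_{t_0+s\tau}$ equal to
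$$s\,q^T(y\circ\tau)+O(s^2).$$
This minor has order $m+1$, so it vanishes identically. Since $\tau\mapsto y\circ\tau$ is invertible, $q=0$. Then $G_{t_0}(\cdot,w)=0$ gives $p=0$, a contradiction. ∎

Taking any $d\geq2$ shows that Theorem 2 is false for $k=2$.

### 6.3 An arc that is hard for sums of faces

Our last example shows that, in general, the lower-dimensional exceptional set in Theorem 2 cannot be removed.

**Proposition 2.** *For all $n$ and $d$, there is a polynomial arc $U(t)$, $|t|\le\varepsilon$, in $\mathrm{Gr}(d,n)$ with the following properties.*

1. *One $\lceil n/(n-d)\rceil$-approximation finds all the corresponding faces.*
2. *If $\mathbb W$ is a finite set of $n\times k$ matrices with $k\le d$, then for all but finitely many $t$, no non-zero element of $\mathcal C(\mathbb W)^*$ vanishes on $U(t)$.*

*Proof.* Put $m=\lceil n/r\rceil$. Split the $n\times mr$ matrix $(I_n,0)$ into $n\times r$ blocks $V_0,\dots,V_{m-1}$. Choose $nr$ distinct powers of two $e_{il}\ge m$, and set
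$$V(t):=\sum_{j=0}^{m-1}t^jV_j+\big(t^{e_{il}}\big)_{i\le n,\ l\le r}.$$
Near $t=0$, the matrix $V(t)$ has rank $r$ and $\mathcal V_m(t)=\mathbb R^n$. Since $\dim\mathcal V_j(t)\le jr$, we have $\kappa(t)=m$ there. Theorem 3 gives the first statement.

In the expansion of an $r\times r$ minor of $V(t)$, the degree of each term is a sum of distinct exponents $e_{il}$. This sum determines which entries were used. So each minor is non-zero, and different minors have different degrees. The minors are therefore linearly independent polynomials.

For $W\in\mathbb W$, choose an $n\times d$ matrix $\widehat W$ of rank $d$ whose range contains that of $W$. By Laplace expansion, $\det(\widehat W,V(t))$ is a non-trivial linear combination of the minors of $V(t)$. It thus has finitely many zeros. Outside these zeros, $\operatorname{range}W\cap U(t)^\perp=\{0\}$, and (2) gives the second statement. ∎

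When $d\le n/2$, an SOCP finds this arc. Sums of faces need blocks of order $d+1$, which is as large as they need for the entire Grassmannian.

## 7 Conclusion

Measured by the dimension of the family of faces found, no approximation with blocks of order $k$ improves on the factor-width-$k$ cone, even after iteration. For $k\ge3$, the families of dimension $(k-1)(n-d)$ come from the sums of faces proposed by Permenter and Parrilo. Their parametrization can be improved on in two settings: SOCP-based searches, and families of smaller dimension, where for curves the osculating flag gives the exact block size. These results concern the order of the blocks only. We have not bounded the number of blocks in Theorems 2 and 3.
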